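# Shuffling Is Enough: Free Exploration in Linear Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear submodular bandits problem of Yue and Guestrin, the order in which $L$ recommended articles are displayed changes the feedback but not the expected reward. We ask how much can be learned by reordering alone. For smoothed probabilistic coverage over $d$ topics, we show that shuffling any one slate reveals the user's entire preference vector exactly when $L\ge\log_2(d+1)$. From this threshold on, an algorithm that never selects an exploratory article has bounded regret against the clairvoyant greedy solution. Below it, every algorithm can be forced to incur $\Omega(\log T)$ regret, and without reordering this lower bound persists for all $L<d$. Our main technical result is that one further slot makes the guarantee polynomial, simultaneously for all slates.

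## 1 Introduction

A recommender usually pays for information by showing articles that it believes to be inferior. Yue and Guestrin [1] studied this trade-off for diversified retrieval. Their algorithm, LSBGreedy, builds a slate from upper confidence bounds and displays it in the order of selection.

Their model offers a second way to gather information. Each click depends on the articles displayed above it, while the expected number of clicks depends only on the set. Reordering is therefore an experiment that costs nothing. Two challenges arise if we want it to replace exploration.

**Challenge 1: few slots, many topics.** A ranking provides $L$ linear measurements of a $d$-dimensional preference vector, and typically $L\ll d$. For additive utilities, reordering provides no others. Any gain must come from the redundancy between articles.

**Challenge 2: the slate is not ours to design.** A purely exploitative algorithm shows whichever slate its current estimate favors, even when that estimate is wrong. We therefore need every slate to be informative. A catalog of $N$ articles has $\binom NL$ slates, and a direct union bound costs $N^{\Theta(L)}$.

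We address both challenges for the probabilistic coverage model used in [1], with coverage probabilities that are randomly perturbed once, before the first day. We show that:

- Reordering lowers the number of slots needed for bounded regret from $d$ to $\lceil\log_2(d+1)\rceil$, and no algorithm can do with fewer (Theorem 2).
- With one more slot and perturbations of constant size, all slates carry inverse-polynomial information in every direction (Theorem 3).
- With $d^\theta$ slots, for any fixed $\theta>0$, shuffling a typical slate is within a constant factor of the best possible experimental design (Theorem 4).

## 2 Coverage Models and Reordering

Each article $a$ in a catalog of $N$ articles has a vector $p_a\in[0,1]^d$ of topic coverage probabilities, where $d\ge2$. Products of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. As in [1, 2], coverage and incremental coverage are

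$$F(S)=\mathbf 1-\prod_{a\in S}(\mathbf 1-p_a),\qquad \Delta(a|S)=F(S\cup\{a\})-F(S)=p_a\prod_{b\in S}(\mathbf 1-p_b).$$

A user with preferences $w$ derives utility $w^\top F(S)$. A *slate* is a set of $L$ articles. A ranking of a slate $A$ has features $\Delta^{(1)},\dots,\Delta^{(L)}$, the incremental coverage of each article given those above it. These are nonnegative and sum to $F(A)$, so

$$\sum_{\ell}\|\Delta^{(\ell)}\|^2\le d. \tag{1}$$

**Example.** Let $p_a=(1,1,0)$ and $p_b=(0,1,1)$. The ranking $(a,b)$ measures $w_1+w_2$ and $w_3$. The ranking $(b,a)$ measures $w_2+w_3$ and $w_1$. Thus two articles reveal three preferences.

**Shuffle Covariance.** Averaging over a uniformly random ranking of $A$ gives

$$\Sigma(A)=\mathbf E\sum_\ell\Delta^{(\ell)}\Delta^{(\ell)\top}=\sum_{a\in A}\ \sum_{S\subseteq A\setminus\{a\}}\frac{\Delta(a|S)\Delta(a|S)^\top}{L\binom{L-1}{|S|}}. \tag{2}$$

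Let $\kappa(A)$ be its least eigenvalue, and let $\kappa=\min_A\kappa(A)$. By (1), the covariance of any distribution over rankings, even of different slates, has least eigenvalue at most 1.

**Smoothed Catalogs.** A random catalog is *$\phi$-smooth* if its entries $p_{a,i}$ are independent and have densities on $[0,1]$ bounded by $\phi$, as in [3]. For example, an adversary may choose an interval of length $1/\phi$ for each entry, from which the entry is drawn uniformly. The algorithm sees the realized catalog.

## 3 Problem Formulation

The user has unknown preferences $w^*\in\mathbb R_+^d$ with $\|w^*\|_1\le1$. On each day $t$:

- An adversary, who knows the catalog and the history, offers a pool $\mathcal A_t$ from a family $\mathfrak F$ of subsets of the catalog, each of size greater than $L$. The family may contain a single pool, or all of them.
- The algorithm selects a slate $A_t\subseteq\mathcal A_t$ and displays it in some order.
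- The algorithm observes conditionally independent rewards $r_t^{(\ell)}\in[0,1]$ with means $w^{*\top}\Delta_t^{(\ell)}$, where $\Delta_t^{(\ell)}$ are the features of the displayed ranking.

The theory in [1] concerns the *greedy regret*

$$\mathrm{Reg}_G(T)=\sum_{t\le T}\Big[(1-1/e)\max_{A\subseteq\mathcal A_t,\,|A|=L}w^{*\top}F(A)-w^{*\top}F(A_t)\Big].$$

The simulations in [1] use a stronger benchmark, the *clairvoyant slate* that the greedy algorithm selects when given $w^*$. Let $\mathrm{Mis}(T)$ count the days up to $T$ on which $A_t$ differs from this slate. Utilities lie in $[0,1]$, so $\mathrm{Mis}(T)$ bounds the regret against both benchmarks.

The *margin* $\gamma\in[0,1]$ is the minimum of

$$\frac{w^{*\top}\big(\Delta(a|S)-\Delta(b|S)\big)}{\|\Delta(a|S)\|+\|\Delta(b|S)\|}$$

over all pools in $\mathfrak F$, all steps at which clairvoyant greedy adds $a$ to $S$, and all other candidates $b$ at that step (with $0/0=0$). The user is *tie-free* if $\gamma>0$. In a smooth catalog, almost surely, ties occur only on finitely many hyperplanes of users.

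## 4 Algorithm and Main Results

Our algorithm is LSBGreedy with one added step, Line 5. We write $\|x\|_M=\sqrt{x^\top Mx}$.

**Algorithm 1** ShuffleGreedy

1. **input:** $\alpha_t\ge0$. Set $M_1=dI$ and $b_1=0$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Set $w_t=M_t^{-1}b_t$ and $u_t(x)=w_t^\top x+\alpha_t\|x\|_{M_t^{-1}}$.
4. &emsp;Start from $A_t=\emptyset$, and $L$ times add the article $a\in\mathcal A_t\setminus A_t$ that maximizes $u_t(\Delta(a|A_t))$.
5. &emsp;Toss a fair coin. On heads, display $A_t$ in the order selected. On tails, display it in uniformly random order.
6. &emsp;Set $M_{t+1}=M_t+\sum_\ell\Delta_t^{(\ell)}\Delta_t^{(\ell)\top}$ and $b_{t+1}=b_t+\sum_\ell r_t^{(\ell)}\Delta_t^{(\ell)}$.

With $\alpha_t=0$, the selection of articles is purely exploitative.

**From Information to Regret.** We first record that shuffling preserves the worst-case rate of [1], and that $\kappa>0$ makes the exploration bonus unnecessary. Let $\beta_t=3\sqrt{d\log(t+1)}$.

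**Theorem 1.** *Fix any catalog.*

*(a) If $\alpha_t=\beta_t$, then $\mathbf E\,\mathrm{Reg}_G(T)\le1+12d\sqrt{LT}\log(T+1)$.*

*(b) If $\kappa>0$ and $0\le\alpha_t\le\beta_t$, then*

$$\mathbf E\,\mathrm{Reg}_G(T)=O\Big(Ld\sqrt{T\log(T+1)/\kappa}+\tfrac d\kappa\log d\Big),$$

*and for every tie-free user,*

$$\mathbf E\,\mathrm{Mis}(\infty)=O\Big(\frac d{\kappa\gamma^2}\log\frac{d}{\kappa\gamma}\Big).$$

**The Threshold.** We next determine how many slots are needed.

**Theorem 2.** *(a) If $L\ge\log_2(d+1)$, every smooth catalog has $\kappa>0$ almost surely. ShuffleGreedy with $\alpha_t=0$ then has $\mathbf E\,\mathrm{Mis}(\infty)<\infty$ for every tie-free user.*

*(b) For all $d$ and $L$, there is a $4L$-smooth catalog of $L+1$ articles, all offered daily, for which the following holds almost surely. Suppose that either*

- *$L<\log_2(d+1)$ and the algorithm is arbitrary, or*
- *$L<d$, and the algorithm uses one predetermined order for each slate or always displays the greedy ranking of some nonzero, nonnegative weight vector.*

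*Then there are two tie-free users for whom the larger of the expected regrets against the clairvoyant slate is $\Omega(\log T)$. For both users, that slate is exactly optimal.*

Ten slots can thus reveal 1023 preferences. The 25-topic and 100-topic settings simulated in [1] have thresholds of five and seven slots.

**Uniform Conditioning.** Our main result makes part (a) quantitative at the price of one slot.

**Theorem 3.** *Let $L\ge1+\log_2(d+1)$, and let $k$ be the least integer with $\sum_{j=1}^k\binom{L-1}j\ge d$. For any $\phi$-smooth catalog and $\delta\in(0,1)$, with probability at least $1-\delta$, every slate $A$ satisfies*

$$\kappa(A)\ge\phi^{-2k}\Big(\frac\delta{8\phi Nd}\Big)^{73}.$$

We always have $k\le1+\log_2d$, so the bound is inverse-polynomial in $N$ and $d$ for constant $\phi$. If $L\ge d^\theta$, then $k=O_\theta(1)$ and the bound is inverse-polynomial in $\phi$ as well. The exponent of $\phi$ is in general optimal up to an additive constant (Appendix A.3).

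**Corollary 1.** *In the setting of Theorem 3, fix $\mathfrak F$ and $w^*$ before the perturbation, with $w_{\min}=\min_iw_i^*>0$. With probability at least $1-2\delta$ over the catalog, ShuffleGreedy with $\alpha_t=0$ satisfies*

$$\mathbf E\,\mathrm{Mis}(\infty)\le\phi^{2k}\cdot\mathrm{poly}\big(\phi,N,d,|\mathfrak F|,1/\delta,1/w_{\min}\big).$$

**Typical Slates.** Theorem 3 covers the worst direction of the worst slate, down to logarithmic $L$. Longer slates are typically far more informative.

**Theorem 4.** *Let the entries be i.i.d. from a fixed distribution on $[0,1]$ with variance $\sigma^2>0$. Fix $\theta>0$ and an integer $j>2/\theta$, and let $L\ge d^\theta$. As $d\to\infty$, any fixed slate has $\kappa(A)\ge\sigma^{2j}/6$ with probability $1-o(1)$.*

*Moreover, for large $d$, with probability at least $1-\delta$, no $\Sigma(A)$ has more than $\sqrt d+\sqrt{d\log(N^L/\delta)}$ eigenvalues below $\sigma^{2j}/6$.*

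Since no design has least eigenvalue above 1, the first bound is optimal up to a constant. For $L=\lceil d^\theta\rceil$ with $\theta<1$ and $N=\mathrm{poly}(d)$, a fixed ranking measures only $o(d)$ directions. After shuffling, every slate measures all but $o(d)$ directions at a constant rate.

All proofs are in Appendix A.

## 5 Related Work

**Submodular and Ranking Bandits.** The setting of [1] has been extended to kernels [4], to richer constraints [5], and to general model classes with only the total reward observed [6]. These algorithms explore through their choice of articles, and their bounds grow with $T$. The closest precedent for our question is in cascading bandits, where Kveton et al. [7] observed that reversing a list preserves its reward and can speed up learning. There, the order controls which displayed items are examined. Here, it creates exponentially many new measurements, which determine the value of articles that are never displayed.

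**Exploration-Free Learning.** Greedy algorithms succeed when contexts are diverse [8] or freshly perturbed in every round [9]. Bounded regret is possible when the optimal actions across contexts span the feature space [10]. Our proof of Theorem 1(b) follows the eigenvalue-growth argument of this literature. The diversity assumed there is absent when one pool is offered every day, since the clairvoyant ranking then spans at most $L$ dimensions. We show that the algorithm can supply it at no cost.

**Hadamard Extensions.** The matrix of all coordinatewise products of a set of vectors is called its Hadamard extension [11]. Its generic rank, which underlies Lemma 1, is classical [12]. Gordon et al. [13] give an exponentially small lower bound on its least singular value for $d-1$ separated vectors.

Smoothed bounds for such products begin with [14]. Hu and Paouris [15] prove sharp small-ball estimates for random tensors, and Lemma 2 is a variant that depends on the degree rather than the number of factors. Their failure probabilities are roughly linear in the threshold, so a union bound over slates gives only $N^{-O(L)}$. Theorem 3 removes $L$ from this exponent. Its proof borrows the sparse/spread decomposition of Rudelson and Vershynin [16], and the principle that many small singular values are far less likely than one [17].

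## 6 Discussion of Limitations and Future Work

**Position Bias.** Reordering is free because the user of [1] reads the whole list. When attention decays with position, shuffling has a price that must be weighed against conventional exploration.

**Constants.** The exponent 73 is not optimized, and Corollary 1 is not a practical estimate of the learning time. We have run no experiments. We also do not know whether the extra slot in Theorem 3 is necessary.

**Evaluation.** When $\kappa(A)>0$, one uniformly shuffled impression gives the unbiased estimate $\Sigma(A)^{-1}\sum_\ell r^{(\ell)}\Delta^{(\ell)}$ of $w^*$, and hence of the utility of every slate. It would be useful to compare this with the interleaving method of [1].

## 7 Conclusion

The redundancy that makes diversification necessary also makes the display order informative. Under smoothed probabilistic coverage, $\lceil\log_2(d+1)\rceil$ slots suffice for reordering to replace exploration, and fewer do not.

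## References

[1] Y. Yue and C. Guestrin. Linear submodular bandits and their application to diversified retrieval. *NIPS*, 2011.

[2] K. El-Arini, G. Veda, D. Shahaf, and C. Guestrin. Turning down the noise in the blogosphere. *KDD*, 2009.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[4] L. Chen, A. Krause, and A. Karbasi. Interactive submodular bandit. *NIPS*, 2017.

[5] S. Takemori, M. Sato, T. Sonoda, J. Singh, and T. Ohkuma. Submodular bandit problem under multiple constraints. *UAI*, 2020.

[6] D. P. Foster and A. Rakhlin. On submodular contextual bandits. arXiv:2112.02165.

[7] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

[8] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

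[9] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

[10] B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

[11] S. Gordon and L. Schulman. Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688.

[12] E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

[13] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.

[14] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[15] X. Hu and G. Paouris. Small ball probabilities for simple random tensors. arXiv:2403.20192.

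[16] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

[17] H. Nguyen. Random matrices: Overcrowding estimates for the spectrum. *J. Funct. Anal.*, 2018.

[18] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[19] J. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01.

# Supplementary Material

## A Theoretical Analysis

The analysis has four parts:

- We reduce regret to the quantities $\kappa$ and $\gamma$.
- We locate the threshold by counting independent measurements.
- We bound $\kappa$ and $\gamma$ for smooth catalogs.
- We treat typical slates by a second-moment argument.

### A.1 Reduction to the Shuffle Covariance

We use three known results.

**(i) Slot-wise regret** [1, Lemma 2]. Suppose that a slate is built sequentially, and that its $\ell$-th article falls short of the largest available true gain by $\xi_\ell$. Then that day's greedy regret is at most $\sum_\ell\xi_\ell$.

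**(ii) Confidence sets** [18, Theorem 2]. Consider ridge regression with regularizer $\lambda I$, predictable features, conditionally $\frac12$-sub-Gaussian noise, and $\|w^*\|\le1$. With probability at least $1-\delta$,

$$\|w_t-w^*\|_{M_t}\le\tfrac12\sqrt{\log(\det M_t/\lambda^d)+2\log(1/\delta)}+\sqrt\lambda.$$

**(iii) Matrix Chernoff** [19, Theorem 3.1]. Let $Y_s$ be a finite adapted sequence of $d\times d$ matrices with $0\preceq Y_s\preceq RI$ and $\sum_s\mathbf E_{s-1}Y_s\succeq\mu I$. Then $\Pr[\lambda_{\min}(\sum_sY_s)\le\mu/2]\le de^{-\mu/(8R)}$.

*Proof of Theorem 1.* By (1), $\operatorname{tr}M_t\le d^2t$, so $\det M_t\le(dt)^d$. Apply (ii) with $\lambda=d$ and $\delta=(t+1)^{-2}$. The event $\mathcal E_t=\{\|w_t-w^*\|_{M_t}\le\beta_t\}$ then fails with probability at most $(t+1)^{-2}$. These probabilities sum to less than 1.

(a) Let $x_1,\dots,x_L$ be the features of $A_t$ in the order selected. Put $X_t=\sum_\ell\|x_\ell\|_{M_t^{-1}}^2$, which is at most 1 by (1). On $\mathcal E_t$, optimism gives $\xi_\ell\le2\beta_t\|x_\ell\|_{M_t^{-1}}$. The day's greedy regret is therefore at most $2\beta_t\sqrt{LX_t}$, whichever order is displayed.

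The determinant of $M_t$ never decreases, and on heads it grows by a factor of at least $1+X_t\ge e^{X_t/2}$. Hence the sum of $X_t$ over days with heads is at most $2d\log(T+1)$. The coin is independent of $X_t$, so $\mathbf E\sum_{t\le T}X_t\le4d\log(T+1)$. Cauchy–Schwarz gives the claim.

(b) Each increment of $M_t$ has norm at most $d$ and conditional expectation at least $(\kappa/2)I$. By (iii), $\lambda_{\min}(M_t)\ge\kappa t/4$ except with probability $de^{-\kappa(t-1)/(16d)}$. Call day $t$ *good* if this bound and $\mathcal E_t$ both hold. The expected total number of other days is $O((d/\kappa)\log d)$.

On a good day, every $x$ satisfies

$$|u_t(x)-w^{*\top}x|\le2\beta_t\|x\|_{M_t^{-1}}\le e_t\|x\|,\qquad e_t=12\sqrt{\frac{d\log(t+1)}{\kappa t}}.$$

Thus $\xi_\ell\le2\sqrt d\,e_t$, and summing proves the first bound. If also $e_t<\gamma$, induction over the slots shows that Line 4 makes exactly the clairvoyant choices. The inequality $e_t<\gamma$ fails for only $O\big(\frac d{\kappa\gamma^2}\log\frac d{\kappa\gamma}\big)$ values of $t$. □

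### A.2 Locating the Threshold

**Lemma 1.** *In a smooth catalog, almost surely, the vectors $F(S_1),\dots,F(S_h)$ are linearly independent for all distinct nonempty sets $S_1,\dots,S_h$ with $h\le d$.*

*Proof.* The polynomials $1-\prod_{a\in S_j}(1-x_a)$ are linearly independent, since they contain distinct nonconstant monomials in the variables $1-x_a$. The rows of the matrix $[F(S_1)\cdots F(S_h)]$ evaluate these polynomials at independent points that have densities. A nonzero polynomial vanishes only on a null set, so each row almost surely avoids any given proper subspace. By induction, the first $h$ rows are linearly independent. There are only finitely many choices of sets. □

*Proof of Theorem 2.* (a) If $v^\top\Sigma(A)v=0$, then $v$ is orthogonal to every feature in (2). By telescoping, it is orthogonal to $F(S)$ for all $2^L-1\ge d$ nonempty sets $S\subseteq A$. Lemma 1 gives $v=0$, and Theorem 1(b) applies.

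(b) The catalog has $L-1$ *headlines* and two further articles $x$ and $y$. The entries of headline $j$ are uniform on $[1-\frac j{2L},1-\frac{j-1}{2L}]$. The entries $p_{x,1}$ and $p_{y,2}$ are uniform on $[\frac14,\frac12]$, and all other entries of $x$ and $y$ are uniform on $[0,\frac14]$. Let $A_x$ and $A_y$ consist of the headlines together with $x$ and with $y$, respectively.

By coordinatewise domination, the greedy ranking for any nonzero $w\ge0$ lists the headlines in order, followed by the better of $x$ and $y$. This slate is optimal, because a slate that omits a headline is strictly improved by substituting that headline for $x$.

Let $\mathcal P$ be the family of nonempty prefixes permitted when $A_x$ is displayed. It contains $A_x$, and its size is $2^L-1$ in the first case of the theorem and $L$ in the second. In both cases $|\mathcal P|<d$. By Lemma 1, there is a vector $v$ with

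$$v^\top F(S)=0\quad(S\in\mathcal P),\qquad v^\top F(A_y)=1.$$

The vector $g=F(A_x)-F(A_y)$ has $g_1>0>g_2$. Hence some strictly positive $w^\circ$ has $\|w^\circ\|_1=\frac12$ and $g^\top w^\circ=0$. For small $\zeta>0$, the users $w=w^\circ-\zeta v$ and $w'=w^\circ+\zeta v$ are strictly positive and have $\ell_1$ norm below 1. Since $g^\top v=-1$, both are tie-free, with unique optimal slates $A_x$ and $A_y$ respectively.

Give both users Bernoulli rewards. Their feedback has the same distribution whenever $A_x$ is displayed. On any other day, the KL divergence is at most a constant $K$, because there are finitely many rankings and all means lie in $(0,1)$.

Let $m$ and $m'$ be the expected numbers of mistakes under $w$ and $w'$. By the chain rule, the laws $P$ and $P'$ of the two histories satisfy $\mathrm{KL}(P\|P')\le Km$. Let $E$ be the event that $A_x$ is displayed on at most $T/2$ days. The inequalities of Markov and Bretagnolle–Huber give

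$$\frac{2(m+m')}T\ge P(E)+P'(E^c)\ge\tfrac12e^{-Km}.$$

Thus $\max(m,m')=\Omega(\log T)$. Each mistake costs at least a positive constant. □

### A.3 Bounding the Shuffle Covariance Uniformly

Write $p_S=\prod_{a\in S}p_a$. For a set $B$ of $L-1$ articles, let $H_B$ be the matrix with rows $p_S^\top$, for $S\subseteq B$ and $1\le|S|\le k$. It has $n-1\ge d$ rows, where $n=\sum_{j=0}^k\binom{L-1}j$. Minimality of $k$ gives $\sum_{j=0}^{k-1}\binom{L-1}j\le d$. Since $\binom{L-1}k\le(L-1)\binom{L-1}{k-1}$, we obtain

$$n\le Ld,\qquad 2^k\le2d. \tag{3}$$

Note that $\phi\ge1$ and $L\le N$. Set

$$Q=\frac{8\phi Nd}\delta,\quad r=\Big\lfloor\frac L6\Big\rfloor,\quad\tau=\phi^{-k}Q^{-16},\quad\rho=Q^{-4},\quad\varepsilon=Q^{-18}.$$

Let $K_B$ be the span of the right singular vectors of $H_B$ with singular value below $\tau$. Then

$$\operatorname{dist}(v,K_B)\le\|H_Bv\|/\tau\quad\text{for all }v. \tag{4}$$

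Call a unit vector *sparse* if at most $3r$ of its coordinates exceed $\rho$ in absolute value, and *spread* otherwise.

We will show that $K_B$ has small dimension, that single articles detect all sparse vectors, and that the one article outside $B$ detects the spread vectors near $K_B$. Each step can fail only through $\Omega(L)$ independent coincidences. This is what pays for the union bound over slates.

**Lemma 2.** *Let $f$ be a multilinear polynomial of degree at most $k$ in $L-1$ variables, whose largest coefficient in absolute value is $\pm1$. If the variables are independent with densities on $[0,1]$ bounded by $\phi$, then for all $s>0$,*

$$\Pr[|f|\le s]\le n^{3/2}(8\phi)^{k/2}\sqrt s.$$

*Proof.* Write $\partial_S$ for the mixed derivative in the variables of $S$. Let the monomial indexed by $S_0$ have coefficient $\pm1$. Taylor expansion about any $x\in[0,1]^{L-1}$ gives

$$\pm1=\partial_{S_0}f(0)=\sum_{S\supseteq S_0,\ |S|\le k}\partial_Sf(x)\prod_{a\in S\setminus S_0}(-x_a).$$

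So at every $x$, one of the $n$ sets with $|S|\le k$ has $|\partial_Sf(x)|\ge1/n$.

A variable $X$ with density at most $\phi$ satisfies, for every $c$,

$$\mathbf E|X-c|^{-1/2}\le\phi\int_{-1/(2\phi)}^{1/(2\phi)}|u|^{-1/2}\,du=\sqrt{8\phi}.$$

Fix $S$ and condition on the variables outside $S$, which determine $\partial_Sf$. Integrating the variables of $S$ one at a time bounds the conditional mean of $|f|^{-1/2}$ by $(8\phi)^{|S|/2}|\partial_Sf|^{-1/2}$. By Markov's inequality,

$$\Pr\big[|f|\le s,\ |\partial_Sf|\ge1/n\big]\le(8\phi)^{k/2}\sqrt{ns}.$$

Summing over $S$ completes the proof. □

**Lemma 3.** *With probability at least $1-\delta/3$, every $B$ has $\dim K_B\le r$.*

*Proof.* Suppose that $K_B$ contains $r+1$ linearly independent vectors, and arrange them as the columns of a matrix $V$. Choose a set $J$ of $r+1$ rows that maximizes $|\det V_J|$. By Cramer's rule, the entries of $VV_J^{-1}$ lie in $[-1,1]$. So for each $i\in J$ there is a vector $v^{(i)}\in K_B$, of norm at most $\sqrt d$, that equals 1 at $i$ and 0 elsewhere on $J$.

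Let $h_1,\dots,h_d$ be the columns of $H_B$. Fewer than $n-1$ of them lie outside $J$. Choose a vector $c$ orthogonal to those columns, depending only on them, with $\|c\|_\infty=1$. Then

$$|c^\top h_i|=|c^\top H_Bv^{(i)}|\le\sqrt n\,\tau\sqrt d\le n\tau\quad\text{for all }i\in J. \tag{5}$$

Now fix $B$ and $J$, and condition on the topics outside $J$. The quantities $c^\top h_i$ for $i\in J$ are independent, and each is a polynomial as in Lemma 2. Hence (5) has probability at most $(n^28^{k/2}Q^{-8})^{r+1}$.

Since $L\le6(r+1)$, there are at most $(N^6d)^{r+1}$ pairs $(B,J)$. By (3), the total probability is at most

$$\big(N^6d\,(Nd)^2(2d)^{3/2}Q^{-8}\big)^{r+1}\le\delta/3.\qquad\square$$

**Lemma 4.** *Let $r\ge1$. With probability at least $1-\delta/3$, every slate $A$ and every sparse unit vector $v$ satisfy $\max_{a\in A}|p_a^\top v|>\rho$.*

*Proof.* Suppose that $A$ and $v$ violate the claim. Form $u$ from $v$ by zeroing the coordinates of magnitude at most $\rho$ and rounding the others toward zero to multiples of $\rho$. Then $\|u\|_\infty\ge d^{-1/2}-\rho\ge1/(2\sqrt d)$, and $|p_a^\top u|\le2d\rho$ for all $a\in A$.

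There are at most $(3d/\rho)^{3r}\le(3d/\rho)^{L/2}$ possible vectors $u$. Fix $u$ and $a$, and condition on all entries of $p_a$ except one at which $|u_i|$ is largest. This shows that $\Pr[|p_a^\top u|\le2d\rho]\le8\phi d^{3/2}\rho$. Articles are independent, so the total probability is at most

$$N^L(3d/\rho)^{L/2}(8\phi d^{3/2}\rho)^L=\big(8\sqrt3\,\phi Nd^2Q^{-2}\big)^L\le\delta/3.\qquad\square$$

**Lemma 5.** *Let $r\ge1$. With probability at least $1-\delta/3$, the following holds for every $B$ with $\dim K_B\le r$ and every article $b\notin B$. No spread unit vector $v$ has both $v$ and $p_bv$ within distance $\varepsilon$ of $K_B$.*

*Proof.* Fix $B$ and $b$, and condition on the articles of $B$. Take an $\varepsilon$-net of the unit ball of $K_B$ with at most $(3/\varepsilon)^r$ points.

If such a $v$ exists, the projections of $v$ and $p_bv$ onto $K_B$ lie in this ball. So there are net points $y$ and $z$ with $\|v-y\|\le2\varepsilon$ and $\|p_bv-z\|\le2\varepsilon$. Then $\|p_by-z\|\le4\varepsilon$, and $y$ has at least $3r+1$ coordinates of magnitude at least $\rho/2$.

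For fixed $y$ and $z$, each such coordinate confines $p_{b,i}$ to an interval of length at most $16\varepsilon/\rho$. These entries are independent of each other and of the articles of $B$. Summing over $B$, $b$, $y$ and $z$, the total probability is at most

$$N^L\Big(\frac3\varepsilon\Big)^{2r}\Big(\frac{16\phi\varepsilon}\rho\Big)^{3r+1}\le\big(9\cdot16^3N^6\phi^3\rho^{-3}\varepsilon\big)^{r+1}\le\delta/3.$$

The last step uses $\rho^{-3}\varepsilon=Q^{-6}$ and $9\cdot16^3<8^6/3$. □

*Proof of Theorem 3.* Assume the conclusion of Lemma 3 and, if $r\ge1$, those of Lemmas 4 and 5. Fix a slate $A=B\cup\{b\}$ and a unit vector $v$. Put $\eta=\tau\varepsilon/Q=\phi^{-k}Q^{-35}$. We claim that

$$|p_S^\top v|>\eta\quad\text{for some }S\subseteq A\text{ with }1\le|S|\le k+1. \tag{6}$$

Suppose not. The entries of $H_Bv$ and $H_B(p_bv)$ are the numbers $p_S^\top v$ and $p_{S\cup\{b\}}^\top v$, so both vectors have norm at most $\sqrt n\,\eta\le\tau\varepsilon$. By (4), both $v$ and $p_bv$ lie within $\varepsilon$ of $K_B$.

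If $r=0$, this contradicts $K_B=\{0\}$. If $r\ge1$, Lemma 5 shows that $v$ is sparse. Lemma 4 then gives $|p_a^\top v|>\rho\ge\eta$ for some $a\in A$, which is again a contradiction. This proves (6).

Take $S$ from (6) and any $a\in S$. Expanding each other factor $p_c$ as $\mathbf 1-(\mathbf 1-p_c)$ gives

$$p_S=\sum_{R\subseteq S\setminus\{a\}}(-1)^{|R|}\Delta(a|R).$$

Hence $|\Delta(a|R)^\top v|\ge2^{-k}\eta$ for some $R$ with $|R|\le k$. This feature has weight at least $1/(Ln)$ in (2). By (3),

$$v^\top\Sigma(A)v\ge\frac{\eta^2}{4^kLn}\ge\frac{\eta^2}{4L^2d^3}\ge\phi^{-2k}Q^{-73}.\qquad\square$$

**The Exponent of $\phi$.** Let all entries be uniform on $[0,1/\phi]$ with $\phi\ge L$, and suppose that $\sum_{j=1}^{k-1}\binom Lj<d$. For any slate $A$, some unit vector $v$ is orthogonal to every $p_S$ with $S\subseteq A$ and $1\le|S|<k$. Expanding the features in the $p_S$ gives

$$|\Delta(a|R)^\top v|\le\sqrt d\sum_{j\ge k}\binom Lj\phi^{-j}\le2\sqrt d\,(L/\phi)^k.$$

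Thus $\kappa(A)\le4Ld(L/\phi)^{2k}$.

*Proof of Corollary 1.* We use an isolation argument in the style of [3]. Put $\gamma_0=\delta w_{\min}/(4\phi|\mathfrak F|NL\sqrt d)$, and break ties by a fixed order on the articles.

Fix a pool, a step $\ell$ and an article $b$ in the pool. Run clairvoyant greedy on the pool with $b$ removed, and suppose that it adds $a$ to $S$ at step $\ell$. This run is independent of $p_b$. If $b$ is a losing candidate at step $\ell$ of the true run, the two runs agree through that step.

Let $q=\prod_{c\in S}(\mathbf 1-p_c)$, which is nonzero almost surely. Both $\Delta(a|S)$ and $\Delta(b|S)$ have norm at most $\sqrt d\|q\|_\infty$. A margin below $\gamma_0$ at this comparison therefore places $\sum_iw_i^*q_ip_{b,i}$ in an interval of length $4\gamma_0\sqrt d\|q\|_\infty$ that is determined by the other articles.

Given those articles, the sum has density at most $\phi/(w_{\min}\|q\|_\infty)$. A union bound over the at most $|\mathfrak F|NL$ choices yields $\Pr[\gamma<\gamma_0]\le\delta$. Now combine Theorems 1(b) and 3. □

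### A.4 Typical Slates

*Proof of Theorem 4.* Let $\mu$ be the mean of an entry, and let $s=\sigma^{2j}$. For the first $j$ articles $a_1,\dots,a_j$ of a random ranking of $A$, define

$$X=\Delta(a_j|\{a_1,\dots,a_{j-1}\}),\qquad Z=(-1)^{j-1}\prod_{\ell\le j}(p_{a_\ell}-\mu\mathbf 1).$$

Let $U$ and $W$ be the averages of $ZX^\top$ and $ZZ^\top$ over rankings. Each entry of these matrices is an average, over ordered $j$-tuples, of terms in $[-1,1]$. We show that both matrices are close to $sI$.

Consider an off-diagonal entry $(i,i')$ and two tuples with different underlying sets. Some article $a$ occurs in only one of them, so the product of their terms contains the independent centered factor $p_{a,i}-\mu$ and has mean zero. The entry therefore has second moment at most $1/\binom Lj$. So the off-diagonal part has expected squared Frobenius norm at most $d^2/\binom Lj=o(1)$.

Each diagonal entry has mean $s$, since $\mathbf E(p-\mu)p=\sigma^2$ and $\mathbf E(p-\mu)(1-p)=-\sigma^2$. Changing one article changes the entry by at most $2j/L$. By McDiarmid's inequality, it deviates from $s$ by more than $s/4$ with probability at most $2e^{-s^2L/(32j^2)}=o(1/d)$.

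With probability $1-o(1)$, both $U$ and $W$ are thus within $s/2$ of $sI$ in operator norm. For every unit vector $v$, Cauchy–Schwarz over rankings then gives

$$\frac{s^2}4\le(v^\top Uv)^2\le(v^\top Wv)\,\mathbf E(X^\top v)^2\le\frac{3s}2\,v^\top\Sigma(A)v.$$

Hence $\kappa(A)\ge s/6$.

For the second claim, let $\nu$ count the eigenvalues of $\Sigma(A)$ below $s/6$. Resampling one topic changes only the corresponding row and column, so by Cauchy interlacing it changes $\nu$ by at most 1. By McDiarmid's inequality, a deviation of $u$ from $\mathbf E\nu$ in a given direction has probability at most $e^{-2u^2/d}$.

For large $d$ we have $\Pr[\nu=0]\ge\frac12$, so the lower tail forces $\mathbf E\nu\le\sqrt d$. The upper tail with $u=\sqrt{d\log(N^L/\delta)}$, together with a union bound over slates, completes the proof. □
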